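# A Short Proof of the Ellipsoid-UCB Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng, Waggoner, Liu and Chen showed how to solve a linear program approximately when its right-hand side is available only through noisy samples. Their Ellipsoid-UCB algorithm runs the ellipsoid method with a confidence-bound subroutine, and their main theorem bounds the number of samples spent on each constraint. We give a one-page proof of this theorem, with the sampling rule and confidence radii unchanged. Both correctness and the sample bound are read off from a single confidence interval. The only outside facts used are Hoeffding's maximal inequality and the volume bound for one ellipsoid step. The proof also covers feasible regions with empty interior, which the original argument does not address.

## 1 INTRODUCTION

A factory that plans production by linear programming may know what each product earns and consumes, yet know its capacities only through noisy measurements. Measurements are costly, and a capacity that is far from binding hardly needs to be measured. Zheng et al. [2018] study such situations under the name *active information acquisition for linear optimization* (AIALO). The program is

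$$\max_{\mathbf x}\ \mathbf c^T\mathbf x\quad\text{s.t.}\quad \mathbf A\mathbf x\le \mathbf b,\ \ \mathbf x\ge \mathbf 0, \tag{1}$$

and in their first setting an algorithm learns about $\mathbf b$ by sampling one coordinate at a time.

Their main result (Theorem 4.2 in their paper) says that Ellipsoid-UCB finds a nearly feasible, nearly optimal point with high probability. It also says that a constraint is sampled heavily only if, at some ellipsoid center, it is both nearly tight and nearly the most violated. We give a simpler proof of this result. We do not treat their lower bounds or their results for unknown $\mathbf c$.

### 1.1 APPROACHES AND RESULTS

Like the original proof, ours fixes an event on which all estimates are accurate and then argues deterministically. Two observations shorten the work.

**One interval.** The subroutine examines the constraint with the highest upper confidence bound. That constraint's interval contains its own violation and also the largest violation. If the interval misses zero, the subroutine answers correctly. If it contains zero, its length bounds all distances among these three numbers. This gives the feasibility guarantee and the gap in the sample bound together.

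**Spare width.** A crude union bound over dyadic blocks already keeps every error within two thirds of the confidence radius, so no law of the iterated logarithm needs to be quoted. The unused third shows that each reported constraint is violated by a fixed margin. Optimality then follows by comparing two volumes.

## 2 RELATED WORK

**The original analysis.** The only earlier proof of the theorem that we know is in Appendix C.2 of Zheng et al. [2018]. It builds on the finite law of the iterated logarithm of Jamieson et al. [2014]. Section 4.1 compares the two proofs.

**Pure exploration.** The interval idea comes from the bandit literature. Kaufmann and Koolen [2017] and Huang et al. [2017] analyze game-tree search using the fact that a suitably chosen leaf's interval contains the values of its ancestors. We use the case of a single maximum. The argument that a sampled interval must contain a threshold appears in Kalyanakrishnan et al. [2012], and spare width serves as a margin in Jamieson et al. [2014]. A single call of the subroutine tests whether the largest of several means exceeds a threshold, a problem studied by Kaufmann et al. [2018] and Li and Cheung [2026].

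**Concentration and convex optimization.** Applying a maximal inequality on geometric blocks is classical; see Darling and Robbins [1967] and Howard et al. [2021]. Solving a logarithmic inequality with a tangent line is also a standard device. Shrinking the initial body toward an optimum is the cutting-plane argument of Nemirovski and Yudin [1983]. Relaxing constraints to gain volume goes back to Khachiyan [see Grötschel et al., 1988, Chapter 3]. Our contribution is to combine these tools into a short proof, and to notice that Ellipsoid-UCB supplies this relaxation by itself.

## 3 MODEL AND PRELIMINARIES

### 3.1 THE AIALO PROBLEM

The algorithm knows $\mathbf c\in\mathbb R^n$ and $\mathbf A\in\mathbb R^{m\times n}$, whose rows are $\mathbf A_i$. It also knows an ellipsoid $\mathcal E^{(0)}$ containing an optimal solution $\mathbf x^*$ of (1), such as a ball of known radius about the origin.

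Requests for $b_i$ reveal successive terms of an i.i.d. sequence $X_{i,1},X_{i,2},\dots$ with mean $b_i$. The terms are $\sigma_i^2$-subgaussian for a known $\sigma_i>0$, meaning that $\mathbb E\,e^{\lambda(X_{i,s}-b_i)}\le e^{\lambda^2\sigma_i^2/2}$ for all real $\lambda$. Let $\widehat b_{i,s}$ be the average of the first $s$ terms. Fix $\delta\in(0,1)$ and $\varepsilon_1,\varepsilon_2>0$. Logarithms are natural and norms are Euclidean.

**Definition 3.1** [Zheng et al., 2018]. An algorithm is *$(\delta,\varepsilon_1,\varepsilon_2)$-correct* if on every instance, with probability at least $1-\delta$, its output $\mathbf x$ satisfies

$$\mathbf c^T\mathbf x\ge \mathbf c^T\mathbf x^*-\varepsilon_1\qquad\text{and}\qquad \mathbf A\mathbf x\le \mathbf b+\varepsilon_2\mathbf 1. \tag{2}$$

### 3.2 TWO STANDARD FACTS

**Fact 3.1** (Maximal inequality [Hoeffding, 1963]). *If $S_s$ are the partial sums of independent, centered, $\sigma^2$-subgaussian variables and $a>0$, then*

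$$\Pr\Big[\max_{s\le M}|S_s|\ge a\Big]\le 2e^{-a^2/(2M\sigma^2)}.$$

This is Doob's inequality for the submartingales $e^{\pm\lambda S_s}$ with $\lambda=a/(M\sigma^2)$.

**Fact 3.2** (One ellipsoid step [Bubeck, 2015, Section 2.2]). *If a hyperplane passes through the center of an ellipsoid $\mathcal E\subset\mathbb R^n$, each half of $\mathcal E$ lies in an ellipsoid of volume at most $e^{-1/(2n)}\operatorname{vol}\mathcal E$.*

## 4 UNKNOWN CONSTRAINTS

### 4.1 ELLIPSOID-UCB ALGORITHM

**Background.** The ellipsoid method cuts through its current center, using a violated constraint if there is one and the objective otherwise. Zheng et al. choose the cut from samples, using the confidence radii

$$U_i(s)=3\sigma_i\sqrt{\frac{2L(s)}{s}},\qquad L(s)=\log\frac{\log(3s/2)}{\delta'},\qquad \delta'=\Big(\frac{\delta}{20m}\Big)^{2/3}.$$

On $[1,\infty)$ the function $L$ is increasing and concave. Also $L>1$ there, because $20^{2/3}\log(3/2)>e$.

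**Algorithm and results.** We restate their algorithm. The number of samples of $b_i$ drawn so far is $T_i$, and samples are kept between rounds.

> **Algorithm 1: Ellipsoid-UCB**
>
> Sample each $b_i$ once. For $k=0,1,\dots$, until the stopping rule applies:
>
> 1. Run Algorithm 2 at the center $\mathbf x^{(k)}$ of $\mathcal E^{(k)}$.
> 2. If it answers "feasible", call $\mathbf x^{(k)}$ *accepted* and put $\mathbf y=-\mathbf c$. If it answers $j$, put $\mathbf y=\mathbf A_j^T$.
> 3. Take as $\mathcal E^{(k+1)}$ the ellipsoid of least volume containing $\{\mathbf p\in\mathcal E^{(k)}:\mathbf y^T\mathbf p\le \mathbf y^T\mathbf x^{(k)}\}$.
>
> Output an accepted center of largest objective value, or "failure" if there is none.

> **Algorithm 2: UCB subroutine**
>
> Repeat:
>
> 1. Let $j$ be an index $i$ maximizing $\mathbf A_i\mathbf x^{(k)}-\widehat b_{i,T_i}+U_i(T_i)$. Put $v=\mathbf A_j\mathbf x^{(k)}-\widehat b_{j,T_j}$ and $u=U_j(T_j)$.
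> 2. If $v-u>0$, return $j$.
> 3. If $v+u<0$, return "feasible".
> 4. If $u<\varepsilon_2/2$, return "feasible".
> 5. Sample $b_j$ and increase $T_j$ by one.

Zheng et al. leave the stopping rule to be chosen among the standard ones. We use the usual bound on the number of rounds. Let $s_i$ be the least positive integer with $U_i(s_i)<\varepsilon_2/2$, let $\eta=\min_i\sigma_i/\sqrt{s_i}$, and let $D$ be the diameter of $\mathcal E^{(0)}$. Choose $\rho\in(0,1]$ and an integer $K$ with

$$\rho D\|\mathbf c\|\le\varepsilon_1,\qquad \rho D\max_i\|\mathbf A_i\|\le\eta,\qquad K>2n^2\log(1/\rho). \tag{3}$$

These quantities depend only on known data. The algorithm stops after $K$ rounds.

It may also stop earlier, at any accepted center with $\max_{\mathbf p\in\mathcal E^{(k)}}\mathbf c^T(\mathbf p-\mathbf x^{(k)})\le\varepsilon_1$. This covers the width test that Zheng et al. give as an example. That test must be restricted to accepted centers, since otherwise a short vector $\mathbf c$ would trigger it before any point had been accepted.

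The violations in round $k$ are $V_i(k)=\mathbf A_i\mathbf x^{(k)}-b_i$, and the largest is $V^*(k)=\max_iV_i(k)$. Put

$$gap_{i,\varepsilon}(k)=\max\{|V_i(k)|,\ V^*(k)-V_i(k),\ \varepsilon\},\qquad \Delta_{i,\varepsilon}=\min_k gap_{i,\varepsilon}(k),$$

where the minimum is over the rounds executed.

**Theorem 4.1** (Ellipsoid-UCB [Zheng et al., 2018, Theorem 4.2]). *Ellipsoid-UCB always halts and is $(\delta,\varepsilon_1,\varepsilon_2)$-correct. Write $h_i=\sigma_i^2/\Delta_{i,\varepsilon_2/2}^2$. With probability at least $1-\delta$, the output satisfies (2) and each $b_i$ is sampled at most*

$$1+96\,h_i\log\frac{20m}{\delta}+144\,h_i\log\log(216h_i+3) \tag{4}$$

*times. In particular, the total number of samples after the initial $m$ is*

$$O\Big(\sum_{i=1}^m h_i\log\frac m\delta+\sum_{i=1}^m h_i\log\log h_i\Big).$$

*Proof Sketch:* The complete proof is in Appendix A. With probability at least $1-\delta$, all errors stay within two thirds of their radii. Every pass through Algorithm 2 then has

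$$v-\tfrac23u\le V_j(k)\le V^*(k)\le v+u.$$

**Correctness:** Accepted centers have $V^*(k)<\varepsilon_2$, and reported constraints have $V_j(k)>\eta$. So a small copy of $\mathcal E^{(0)}$ containing $\mathbf x^*$ survives until a nearly optimal center is accepted. Its volume is too large for it to survive $K$ rounds.

**Number of samples:** A sample is drawn only when $[v-u,v+u]$ contains $0$, $V_j(k)$ and $V^*(k)$ and has length at least $\varepsilon_2$. Its length is then at least the gap, which bounds $T_j$. ∎

**Discussion.** As usual, the logarithmic factors inside $O(\cdot)$ are read as at least $1$. The original statement suppresses the initial sample of each $b_i$. It also omits the absolute constants in the per-constraint bound, which are $108$ and $72$ in its proof. Bound (4) makes these terms explicit.

**Comparison to the original proof.** The table shows what replaces each step.

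| Step | Zheng et al. [2018] | This paper |
|---|---|---|
| Confidence bounds | Quoted law of the iterated logarithm, whose proof bounds grid times and intermediate increments separately and then combines them | One use of Fact 3.1 per dyadic block |
| Subroutine | Three chains of inequalities for correctness and three for the gap | One chain for both |
| Solving for the count | An inversion inequality stated without proof | One tangent line |
| Optimality | Quoted guarantee of the ellipsoid method | One volume comparison |

The last step also fills a gap. The original proof shows that reported constraints are violated and that accepted points are nearly feasible. These two properties do not suffice when the feasible region has empty interior. For example, take $\mathcal E^{(0)}=[0,1]$ with the constraints $x\le1/3$ and $-x\le-1/3$. An exact oracle has both properties, but it rejects every center, because the centers are dyadic rationals. The margin $\eta$ rules out this behavior for Algorithm 2.

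## 5 DISCUSSION AND FUTURE WORK

The proof of (4) uses nothing about how the points $\mathbf x^{(k)}$ are chosen or when the rounds end. The same bound therefore holds under any stopping rule, and for any other cutting-plane method that calls Algorithm 2. As in the original theorem, the gaps depend on the points visited. It would be useful to know which cutting-plane methods keep the gaps of non-binding constraints large.

## A Proof for Theorem 4.1

Line 4 of Algorithm 2 prevents a further sample of $b_i$ once $T_i=s_i$. Hence $T_i\le s_i$ throughout, so every call ends and the algorithm halts. Since $L>1$, we also always have

$$\tfrac13U_i(T_i)\ge\sigma_i/\sqrt{s_i}\ge\eta. \tag{5}$$

Let $\mathcal G$ be the event that $|\widehat b_{i,s}-b_i|\le\frac23U_i(s)$ for all $i$ and all $s\ge1$.

**Lemma A.1.** $\Pr[\mathcal G]\ge1-\delta$.

*Proof.* Fix $i$ and an integer $r\ge1$, and put $N=2^{r-1}$. If the bound fails at some $s\in[N,2N)$, then the centered sum $S_s=s(\widehat b_{i,s}-b_i)$ satisfies $|S_s|>\sigma_i\sqrt{8sL(s)}\ge\sigma_i\sqrt{8NL(N)}$. By Fact 3.1 with $M=2N$, this has probability at most

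$$2e^{-2L(N)}=\frac{2\delta'^2}{\log^2(3N/2)}\le\frac{12.5\,\delta'^2}{r^2},$$

because $\log(3N/2)\ge r\log(3/2)\ge0.4r$. Summing over $r$ and $i$ gives at most $25m\delta'^2\le25\delta/20^{4/3}<\delta$. ∎

Assume from now on that $\mathcal G$ holds.

**Lemma A.2.** *In each pass through Algorithm 2 in round $k$:*

- *(a) if $j$ is returned, then $V_j(k)>\eta$;*
- *(b) if "feasible" is returned, then $V^*(k)<\varepsilon_2$;*
- *(c) if $b_j$ is sampled, then $2u\ge gap_{j,\varepsilon_2}(k)\ge\Delta_{j,\varepsilon_2/2}$.*

*Proof.* On $\mathcal G$ we have $|V_j(k)-v|\le\frac23u$. Moreover, each $V_i(k)$ is at most its score in line 1, and the largest score is $v+u$. Thus

$$v-\tfrac23u\le V_j(k)\le V^*(k)\le v+u.$$

If the interval $[v-u,v+u]$ lies to the right of $0$, line 2 returns $j$, and $V_j(k)>u/3\ge\eta$ by (5). If it lies to the left of $0$, line 3 returns "feasible", and $V^*(k)<0$.

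Otherwise it contains $0$, $V_j(k)$ and $V^*(k)$, so any two of these differ by at most $2u$. This gives (b) when $2u<\varepsilon_2$ (line 4) and (c) when $2u\ge\varepsilon_2$ (line 5). ∎

**Correctness:** By (b), every accepted center satisfies the second inequality of (2). It remains to show that some accepted center has value at least $\mathbf c^T\mathbf x^*-\varepsilon_1$. Suppose none does, and let

$$Q=(1-\rho)\mathbf x^*+\rho\,\mathcal E^{(0)},\qquad\text{so that}\quad \mathbf x^*\in Q\subseteq\mathcal E^{(0)}.$$

Each $\mathbf p\in Q$ is within distance $\rho D$ of $\mathbf x^*$. By (3), (a) and our supposition,

$$\begin{aligned}
\mathbf A_j\mathbf p&\le b_j+\eta<\mathbf A_j\mathbf x^{(k)}&&\text{if round $k$ returns $j$},\\
\mathbf c^T\mathbf p&\ge \mathbf c^T\mathbf x^*-\varepsilon_1>\mathbf c^T\mathbf x^{(k)}&&\text{if round $k$ accepts}.
\end{aligned}$$

So every cut has $\mathbf y\ne\mathbf 0$ and keeps all of $Q$. In particular $\mathbf x^*\in\mathcal E^{(k)}$ for every $k$, so the early stopping test fails at every accepted center. All $K$ rounds are therefore run, and Fact 3.2 gives

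$$\rho^n=\frac{\operatorname{vol}Q}{\operatorname{vol}\mathcal E^{(0)}}\le\frac{\operatorname{vol}\mathcal E^{(K)}}{\operatorname{vol}\mathcal E^{(0)}}\le e^{-K/(2n)}.$$

This contradicts (3).

**Number of samples:** Suppose $b_i$ is sampled $s+1\ge2$ times in total, and put $H=144h_i$. The last sample is drawn when $T_i=s$. So (c) gives $2U_i(s)\ge\Delta_{i,\varepsilon_2/2}$, which is equivalent to $2s\le HL(s)$.

The concave function $L$ lies below its tangent at $z=H+2$. The slope of this tangent is $1/(z\log(3z/2))$, which lies between $0$ and $1/H$. Therefore

$$2s\le HL(s)\le HL(H+2)+s.$$

Hence $s+1\le1+HL(H+2)$, which is exactly (4). Summing over $i$ completes the proof. ∎
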